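# Periodic Optimality in Dec-Tiger by Regret Decomposition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dec-Tiger has been the standard benchmark for decentralized planning since 2003, yet its optimal policy is known only up to horizon 12. Banerjee and Kraemer observed that regret minimization returns concatenations of short policies in this problem, and suggested that these are optimal. We prove that repeating the optimal three-step policy is the unique optimal joint policy for every horizon divisible by three. We also solve the infinite horizon problem exactly. The same policy attains the optimal average reward, 1.73027…, and the optimal discounted value for every discount factor in [0.9, 1), which is 13.44855… at the customary 0.9. For the remaining finite horizons, concatenation loses at most 2.12 in total reward, however long the horizon. The proof decomposes the regret of the whole team along resets that the agents cannot observe, and can be checked by hand.

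**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Decentralized POMDPs, regret decomposition, periodic policies

## INTRODUCTION

Decentralized partially observable Markov decision processes (Dec-POMDPs) describe teams whose members act on private observations. Solving them is NEXP-complete [3], and progress on exact solvers is commonly measured on Dec-Tiger [9], a problem with two agents and two states. It was solved for horizon 4 in 2005 [13], for horizon 6 in 2011 [12], and for horizon 12 in 2023 [6]. For long horizons, recent upper bounds reveal the state periodically [7], which gives the agents an advantage at every revelation. In the infinite horizon problem with discount factor 0.9, several solvers reach a value of about 13.45 [5, 8, 10]. We know of no proof that any infinite horizon policy is exactly optimal.

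There has long been a candidate solution. Aras, Dutech and Charpillet [1] proposed repeating the optimal three-step policy. Banerjee and Kraemer [2] found that their regret minimization algorithm, REMIT, returns such concatenations at horizons 7 and 8, and suggested that the periodic structure of the problem makes them optimal. Local search cannot confirm this, because it examines deviations by one agent at a time. Exact search can confirm it only for finitely many horizons.

We prove that the periodic policy is optimal for all horizons divisible by three, for the average reward, and for all discount factors in [0.9, 1). For the other finite horizons we determine the value up to an additive constant, but not exactly.

The difficulty is that Dec-Tiger never visibly restarts. An agent that listens does not learn whether its partner has opened a door and thereby reset the state. Private information can therefore survive for arbitrarily long, and announcing the resets strictly increases the value. Our proof reveals the past after a reset, but keeps the listening agent committed to the subtree it would have executed without the reset. The regret of that subtree, known by induction, cancels the value of the surviving information.

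Bounding total regret by local terms is the idea of [2, 14], although we use no theorem from those papers. Relaxing information and charging a penalty for its use is standard in stochastic control [4]. Lemma 7 is in the spirit of the observation that a little information can be worthless [11].

## BACKGROUND

### Dec-POMDPs

At each step of a Dec-POMDP the agents act simultaneously and earn a common reward, which they do not observe. The hidden state then changes, and each agent receives a private observation. A deterministic policy for horizon $T$ is a tree of depth $T$, with an action at each node and a branch for each observation. We write $V(T)$ for the optimal expected total reward. Randomized joint policies, even correlated ones, are mixtures of deterministic ones, so it suffices to bound the latter.

### Dec-Tiger and Concatenated Policies

The state $s\in\{l,r\}$ is the location of a tiger, and is initially uniform. Each of two agents can listen or open one of two doors. We say that an agent *guesses* $s$ if it opens the door that is safe in state $s$.

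If both agents listen, the state is unchanged and each independently observes it correctly with probability 0.85. If anyone guesses, the state is redrawn uniformly and the two observations are independent fair coins. It is convenient to add 2 to every reward.

| Joint action | Reward | Shifted reward |
|---|---|---|
| both listen | −2 | 0 |
| both right | 20 | 22 |
| one right, one listens | 9 | 11 |
| one wrong, one listens | −101 | −99 |
| one wrong, one right | −100 | −98 |
| both wrong | −50 | −48 |

We use three short policies, each played by both agents.

- The *3-block* listens twice and guesses if both observations agree.
- The *4-block* listens three times and guesses if all three agree.
- The *5-block* listens four times and guesses if at least three agree.

The guess follows the majority, and an agent that does not guess listens. The values of the blocks are 5.1908125, 4.8027… and 7.0264…. Each value is the same in both states, so values add under concatenation. The *periodic policy* repeats the 3-block, ignoring observations from earlier blocks.

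If resets were announced, the agents could reuse their last observation whenever neither had guessed. This happens with probability $0.255^2$, and would raise the average reward from 1.73 to more than 1.81. An exact upper bound must therefore use the fact that resets are hidden.

## ROUND REPRESENTATION OF DEC-TIGER

We classify policy trees by their first three levels.

- A tree is *calm* if it listens at steps 1 and 2, and at step 3 guesses $s$ only after observing $ss$. It is *standard* if it makes this guess for both states, *half* if for exactly one, and *waiting* if for neither. A tree of depth at most 2 that never guesses counts as standard.
- A tree is *reckless* if it guesses at step 1, or guesses against its observation at step 2. A reckless tree is *blind* if it guesses at step 1, or makes the same guess at step 2 after both observations.
- Every other tree is *rash*.

A pair of trees is *ready* in state $s$ if both are calm and guess $s$ after $ss$.

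We divide a play into *rounds*. A round ends at the first step at which someone guesses. It also ends after its third step if the two subtrees with which it began were ready in the current state. Rounds are only a device of the analysis, and the agents need not know where they begin.

Let $w=11.1908125$ be the shifted value of the 3-block, and let $c=w/3=3.73027\ldots$. The *score* of a play is its total shifted reward, minus $c$ per step, plus two bonuses:

- 0.4 for each round that ends within two steps;
- $\varphi(a)$ if the horizon interrupts a round after $a\ge1$ steps, where $\varphi(2)=2c$ and $\varphi(a)=c$ otherwise.

The periodic policy has expected score zero at every horizon. The bonuses only make an upper bound stronger, and are needed for the discounted problem.

## REGRET DECOMPOSITION ALONG ROUNDS

Let $J^s(\pi_1,\pi_2)$ be the expected score of a pair of trees from state $s$, and let $J=(J^l+J^r)/2$. We call $-J$ the *regret* of the pair. Let $Y$ be the score of the first round, and let $\pi'$ be the pair of subtrees that follows it. Then

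$$J^s=E[Y]+E[J(\pi');\text{ round ends with a guess}]+E[J^s(\pi');\text{ round ends without one}].\tag{1}$$

The last term occurs only for ready pairs.

Nonnegative regret is too weak a hypothesis for an induction based on equation 1. We therefore define $D(\pi_1,\pi_2)$ to be 0 for two standard trees, and otherwise the largest applicable entry below.

| Pair | $D$ |
|---|---|
| some tree is not standard | 0.5 |
| standard and half | 1.7 |
| standard and waiting | 3.4 |
| some tree is rash | 4 |
| some tree is reckless | 16.3 |
| one tree is blind and the other is not reckless | 42 |

The following theorem bounds regret at every depth by the first three levels of the trees (proof in appendix).

**Theorem 1.** *For every pair of trees of the same finite depth, $J\le -D$. If the pair is ready in state $s$ and contains $m$ half trees, then $J^s\le 2.4\,m$.*

The central case is that of two standard trees. They leave the state intact with probability 0.065, and knowing the state is worth at most 7.08 to calm subtrees. The possible gain is thus about 0.46. However, an agent must use the same subtree when its partner has guessed. If the partner then continues with a standard tree, the mismatch costs more than the gain. If both agents abandon standard trees, they pay regret 0.5 with probability 0.935, which again exceeds the gain.

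Theorem 1 has the following consequences (proofs in appendix). Let $g=c-2=1.73027\ldots$.

**Theorem 2.** *For every horizon, $V(T)\le gT$. If $T=3k$, then $V(T)=5.1908125\,k$, and the periodic policy is the only optimal deterministic joint policy. If $T\geq 4$ is not divisible by 3, a concatenation of 3-blocks with one 4-block or one 5-block is within 2.12 or 1.63 of optimal, respectively.*

**Theorem 3.** *In the infinite horizon problem, the periodic policy attains the optimal average reward $g$. For every discount factor $\gamma\in[0.9,1)$ it attains the optimal discounted value*

$$\frac{w\gamma^2}{1-\gamma^3}-\frac{2}{1-\gamma}.$$

In particular, a controller with six nodes per agent is optimal among all history-dependent policies.

## NUMERICAL RESULTS

The theorems give reference values against which solvers can be tested.

| Problem | Optimal value |
|---|---|
| $T=15$ | 25.9540625 |
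| $T=99$ | 171.2968125 |
| $T=100$ | between 170.908 and 173.028 |
| $T=999$ | 1728.5405625 |
| $\gamma=0.9$ | 13.4485… |
| $\gamma=0.99$ | 169.284… |

## CONCLUSIONS

We have solved Dec-Tiger for the average reward, for the customary discount factors, and for every horizon divisible by three. Three levels of each policy tree suffice to certify global optimality at unbounded depth.

It remains open whether concatenation is exactly optimal at all the other horizons. There the one longer block can be placed in many positions, so the classification of trees would have to depend on the remaining horizon. A second direction is to search for tables such as $D$ automatically in other Dec-POMDPs with hidden resets.

## APPENDIX

## PROOF OF THEOREM 1

We use induction on the depth $n$. For $n\le2$, a calm pair is standard and has $J^s=0$. This covers $n=0$, and lets us assume $n\ge3$ for calm pairs. Suppose the theorem holds below depth $n$. By equation 1, a pair that is not ready in $s$ then has $J^s\le E[Y]$.

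In state $s$, let $P(h)$ be the probability of an observation string $h$ in the absence of resets. The strings $lr$ and $rl$ are *ties*. An agent's *type* is the step of its first guess on such observations, together with whether that guess is right. The two types are independent, so we may bound $E[Y]$ by fixing one of them.

All bounds below are rounded in the safe direction. If the round ends with a guess at step $t$, then $Y$ is at most the following.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| both right | 18.67 | 14.94 | 10.81 | 7.08 | 3.35 | −0.38 |
| right, listen | 7.67 | 3.94 | −0.19 | −3.92 | −7.65 | −11.38 |
| wrong, right | −101.33 | −105.06 | −109.19 | −112.92 | −116.65 | −120.38 |
| wrong, listen | −102.33 | −106.06 | −110.19 | −113.92 | −117.65 | −121.38 |
| both wrong | −51.33 | −55.06 | −59.19 | −62.92 | −66.65 | −70.38 |

**Table 1: Upper bounds on the score of a round.**

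If the pair is not ready and nobody guesses by step 6, then $Y\le-4.11$ for $n\ge3$, and $Y=0$ for $n\le2$.

Suppose $n\ge3$ and neither tree guesses before step 3. At step 3, let agent $i$ be right with probability $a_i$, be wrong with probability $b_i$, and listen with probability $\mu_i=1-\nu_i$. The first three steps, without bonuses, have expected score

$$u=11(a_1+a_2)-99(b_1+b_2)-10(a_1b_2+b_1a_2)+150b_1b_2-w.$$

If the pair is not ready, then

$$J^s\le U:=u+w\mu_1\mu_2+7.08\mu_1\mu_2.\tag{2}$$

Write S and W for standard and waiting trees. Write H⁺ or H⁻ for a half tree whose guess is right or wrong in state $s$. The listening probabilities of S, H⁺, H⁻ and W are 0.255, 0.2775, 0.9775 and 1.

| Pair | $u$ | $U$ | Pair | $u$ | $U$ |
|---|---|---|---|---|---|
| S, S | 0 | 1.19 | H⁺, H⁻ | −5.633 | −0.67 |
| S, H⁺ | 2.315 | 3.61 | H⁻, H⁻ | −15.569 | 1.89 |
| S, H⁻ | −7.784 | −3.23 | H⁺, W | −3.243 | 1.83 |
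| S, W | −5.470 | −0.81 | H⁻, W | −13.418 | 4.45 |
| H⁺, H⁺ | 4.705 | 6.12 | W, W | −11.190 | 7.08 |

**Table 2: Calm pairs.**

### Trees That Are Not Calm

**Lemma 4.** *If some tree is reckless, then $J\le-16.3$. If one is blind and the other is not reckless, then $J\le-42$.*

**Proof:** If both guess at step 1, then $2J\le18.67-51.33$. If exactly one does, then $2J\le7.67-102.33$.

Otherwise, a reckless tree is wrong at step 2 with probability at least 0.85 in some state. There $E[Y]\le-55.06$ against every type, so $2J\le14.94-55.06$.

A tree that is not reckless is right at step 2 with probability at most 0.85, and wrong with probability at most 0.15. Against a blind guess at step 2 this gives

$$2J\le(0.85\cdot14.94+0.15\cdot3.94)-(0.15\cdot55.06+0.85\cdot105.06)<-84.\qquad\square$$

**Lemma 5.** *If some tree is rash, then $J\le-4$.*

**Proof:** By Lemma 4, assume that neither tree is reckless.

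*Case A: some tree guesses at step 2.* If a tree does so after both observations, then $E[Y]\le-3.06$ against a right guess at step 2, and $E[Y]\le-12.56$ against every other type. Thus $J\le-0.85\cdot3.06-0.15\cdot12.56<-4$.

So let $\pi_1$ guess at step 2 only after $l$. If $\pi_2$ does the same, the two states give at most 12.05 and −20.47. If $\pi_2$ guesses only after $r$, each state gives at most $-0.15\cdot105.06+0.85\cdot10.81<-6$.

It remains to consider a $\pi_2$ that never guesses at step 2. Let $Y_s$ be the expectation of $Y$ in state $s$, given that agent 1 first observes $r$. Then

$$2J\le-12.56+Q,\qquad Q=0.85Y_r+0.15Y_l.$$

We show that $Q\le4.56$, according to what $\pi_1$ does after $rl$ and $rr$.

1. It guesses $l$ after one of them. This is wrong in state $r$ with conditional probability at least 0.15. Hence $Y_r\le-7.19$ and $Q<0$.
2. It guesses $r$ after $rl$. Then $Y_l\le-48$ and $Q<2$.
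3. It only guesses $r$ after $rr$. Let $\pi_2$ guess $r$ at step 3 with probability $a$ in state $r$ and $b$ in state $l$. The laws of two observations are at total variation distance 0.7, so $a\le0.7+b$. Now $Y_r\le0.91+8.25a$ and $Y_l\le-10.5-92b$, which give $Q\le4.11$.
4. It listens after both. Let $x$ be its conditional probability of guessing $r$ at step 4 in state $r$. Then $Y_r\le\max(3.35,11x-3.92)$ and $Y_l\le7.08$. If $x\le0.7225$, then $Q\le4.49$. Otherwise this guess has conditional probability at least 0.15 in state $l$. If $\pi_2$ never guesses $l$ at step 3, then $Y_l\le-10.9$ and $Q\le4.39$. If it does, then $Y_l\le0$ and $Y_r\le7.08-0.0225\cdot117$, so $Q<3.8$.

*Case B: neither tree guesses before step 3.* A guess against two agreeing observations gives $J^s\le-0.7225\cdot59.19+0.2775\cdot10.81<-39$ in one state, which suffices. We may therefore assume that the pair arises from a calm pair by adding guesses at ties.

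Let $\bar U$ be the average of $U$ over the states. For calm pairs it is at most 7.08 for two waiting trees, 4.01 for half trees with the same guess, 3.14 for a half and a waiting tree, and 1.19 otherwise. Adding one guess at a tie changes $\bar U$ by at most

$$0.1275\,(-44+75b-18.27\bar\mu).$$

Here $b$ is the partner's larger probability of a wrong guess at step 3, and $\bar\mu$ is its average listening probability.

The first addition thus costs at least 7.93, 6.85 or 5.98 against a waiting, half or standard partner. The second costs at least 4.17, and later ones also lower $\bar U$. Only three cases remain, each with one tie guess, made by agent $j$:

- (i) both trees were waiting, and $\bar U\le-0.85$;
- (ii) tree $j$ was waiting and tree $i$ is half, and $\bar U\le-3.71$;
- (iii) both were half with the same guess, and $\bar U\le-2.84$.

Let agent $i$'s first guess be a right one at step 4 with probability $x$, and a wrong one at step 4 with probability $y$. Fixing agent $j$'s type shows that the term $7.08\mu_1\mu_2$ in equation 2 can be replaced by

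$$\mu_j\,[\max(3.35\mu_i,\ 11x-3.92\mu_i)-66y].\tag{3}$$

In (i) and (ii), $\mu_j=0.8725$ in both states. Every string of length three except $rrr$ is at most $17/3$ times as likely in state $r$ as in state $l$, and $11\cdot17/3<66$. Guessing $r$ after such a string therefore lowers the sum of expression 3 over the states. The same holds for $l$, so we may take $x\le0.85^3$. Expression 3 is then at most $3.35\mu_1\mu_2$ whenever $\mu_i\ge0.9775$. This lowers $\bar U$ by at least 3.25 in (i) and 1.59 in (ii).

In (iii), let the half trees guess $l$. In state $r$ we have $\mu_j=0.85$ and $\mu_i=0.9775$. For $x\le0.7225$, expression 3 improves equation 2 by at least 2.38. A larger $x$ requires guesses at step 4 after strings that begin with a tie. Each adds at most $0.85\cdot11\cdot0.108375<1.02$ to expression 3, but also creates a blind subtree. Agent $j$ guesses at step 3 with probabilities 0.85 and 0.15 in the two states. The second term of equation 1 therefore subtracts at least $0.1275\cdot16.3/2>1.03$ from $2J$ for each such subtree. Hence $2J\le-5.68-2.38<-8$. □

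### Calm Pairs with an Early Reset

Fix a state $s$. Let $e(\pi)=-6.7$ if $\pi$'s first guess can be a wrong one at step 1 or 2. Otherwise define $e$ by class.

| Class | standard | half | waiting | rash | reckless |
|---|---|---|---|---|---|
| $e$ | 0 | 2.4 | 3.54 | 6.1 | 14.4 |

**Lemma 6.** *For pairs of depth less than $n$, $J^s\le e(\pi_1)+e(\pi_2)$. The bound can be lowered by 87 if exactly one tree guesses wrongly at step 1.*

**Proof:** If some tree guesses at step 1, this is immediate from Table 1. Assume that neither does.

Suppose $\pi_1$ can be wrong at step 2, necessarily with probability at least 0.15. If $\pi_2$ never guesses at step 2, then $E[Y]\le-0.15\cdot106.06+0.85\cdot10.81<-6.7$. If $\pi_2$ guesses there but only rightly, then $E[Y]\le-3.06$ and $e(\pi_2)\ge6.1$. If both can be wrong, with probabilities $b,b'\in[0.15,1]$, then

$$E[Y]\le-55.06bb'-105.06(b+b'-2bb')+14.94(1-b)(1-b')<-17,$$

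as the four corners show.

Now suppose neither can be wrong at step 2. Then $E[Y]\le14.94$, and $E[Y]\le12.05$ for two rash trees. Against any type that does not guess at step 1, a standard tree gives at most 5.31, and any calm tree at most 7.76. These bounds cover every pair with a tree that is not calm. For calm pairs, use the induction hypothesis if the pair is ready, and Table 2 if it is not. □

For a calm tree $\pi_i$, let $h$ range over the strings of length two after which it listens. We call the subtree $\pi_i^{ho}$ reached after one more observation $o$ the *child* $ho$. The other agent is denoted by $j$. We use repeatedly that

$$\mu_jP(o)\le0.653\,\nu_j/2\quad\text{whenever }\mu_j\le0.2775.\tag{4}$$

**Lemma 7.** *A pair that is ready in $s$ and contains $m$ half trees has $J^s\le2.4m$.*

**Proof:** Let $\sigma_j$ be agent $j$'s random next subtree, given that it guesses at step 3. It is independent of agent $i$'s observations. Let $d(\sigma)$ be 0 for standard $\sigma$, 16.3 for reckless $\sigma$, and 0.5 otherwise, so that $D(\sigma_1,\sigma_2)\ge(d(\sigma_1)+d(\sigma_2))/2$.

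In equation 1, apply Lemma 6 when both agents listen, and the induction hypothesis otherwise. This gives $J^s\le u+E\Phi_1(\sigma_2)+E\Phi_2(\sigma_1)$, where

$$\Phi_i(\sigma)=\sum_{h,o}P(h)\Big[\mu_jP(o)\,e(\pi_i^{ho})-\frac{\nu_j}{2}D(\pi_i^{ho},\sigma)\Big]-\frac{\nu_1\nu_2}{2}d(\sigma).\tag{5}$$

If $\sigma$ is standard, then $0.653e<D$ for every nonstandard child. By inequality 4, each bracket is at most 0, with equality only for a standard child.

If $\sigma$ is not standard, then $0.653\max(e-3.54,0)\le D-0.5$ for every child. Each bracket is thus at most $3.54\mu_jP(o)-\nu_j/4$, and

$$\Phi_i(\sigma)\le3.54\mu_1\mu_2-\mu_i\nu_j/2-\nu_1\nu_2/4.$$

For two standard trees this is below −0.003, so $J^s\le0$. For the other ready pairs it is below 0.042. Table 2 then gives $J^s\le2.315+0.084$ for $m=1$, and $J^s\le4.705+0.084$ for $m=2$. □

**Lemma 8.** *If a calm pair is not ready in $s$, and tree $j$ guesses $s$ after $ss$, then $J^s\le u+7.76\mu_1\mu_2$.*

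**Proof:** Suppose both agents listen at step 3. Let $f$ bound $E[Y+w]$, given agent $i$'s child and any type of agent $j$. For a guess at step $t\le6$, $Y+w$ is bounded by column $t-3$ of Table 1. Otherwise it is at most 7.08. We may thus take $f=7.76$, 13.29 and 18.67 for calm, rash and reckless children. Equation 1 gives

$$J^s\le u+E\sum_{h,o}P(h)\Big[\mu_jP(o)f(\pi_i^{ho})-\frac{\nu_j}{2}D(\pi_i^{ho},\sigma_j)\Big].\tag{6}$$

Since $0.653(f-7.76)\le D$, each bracket is at most $7.76\mu_jP(o)$. □

Lemmas 7 and 8 give $J\le0$ for two standard trees, and $2J\le2.4-5.84$ for a standard and a half tree. They give $J\le-3.4$ for a standard and a waiting tree, and for half trees with opposite guesses. Three pairs remain, for which we need $J\le-0.5$.

### Calm Pairs That Delay

Let $x_{i,t}$ and $y_{i,t}$ be the probabilities that agent $i$'s type is a right or a wrong guess at step $t$. Define

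$$F_\mu(x)=5.5x_4^2+(7.365x_5^2-3.73\mu x_5)+(3.77x_6^2-2\mu x_6).$$

**Lemma 9.** *For a calm pair that is not ready, the event that nobody guesses by step 3 contributes to equation 1 at most*

$$-3.92\mu_1\mu_2+\sum_i\big[F_{\mu_j}(x_i)-\mu_j(3.73y_{i,5}+2y_{i,6})\big].$$

**Proof:** Let $\tau_i$ be the step in agent $i$'s type. Put $k(5)=3.73$, $k(6)=2$, and $k(t)=0$ otherwise. Let $K=-3.92-k(\tau_1)-k(\tau_2)$, increased by 11, 14.73 or 7.54 if both types are right guesses at step 4, 5 or 6, respectively. Table 1 gives

$$Y-k(\max(\tau_1,\tau_2))\,\mathbf 1[\tau_1\ne\tau_2]\le K.\tag{7}$$

The regret of the next pair pays for the subtracted term in expectation. Suppose agent $j$ guesses at step 4 or 5 while agent $i$ listens. Each of agent $i$'s two next subtrees has probability $1/2$, against at most 0.85 in the law of types. A subtree that guesses at once has regret at least 16.3, and $16.3/2>0.85\cdot3.73$. One that can guess at its second step has regret at least 4, and $4/2>0.85\cdot2$.

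Finally, take the expectation of $K$ on the event and use $2x_{1,t}x_{2,t}\le x_{1,t}^2+x_{2,t}^2$. □

**Lemma 10.** *Two waiting trees have $J\le-0.5$.*

**Proof:** We improve Lemma 9 in two ways.

First, inequality 7 has slack at least 109 if exactly one agent is wrong at step 4, and at least 59 if both are. This saves at least $\sum_i(109y_{i,4}-80y_{i,4}^2)$.

Second, let $\beta_i$ be the sum of $P(h)$ over pairs $(h,o)$, with $|h|=3$, after which agent $i$'s first guess is a wrong one at step 5. We claim a further saving of $\min(2,14\beta_i)$, conditional on any type of agent $j$ other than a wrong guess at step 5.

- Suppose $j$ guesses at step 4 and its next subtree is not reckless. Each such $(h,o)$ contributes regret at least $42P(h)/2$. Lemma 9 used at most $3.73P(h)$ of it.
- Suppose $j$ guesses at step 4 and its next subtree is reckless. The regret is at least 16.3 whatever agent $i$ does. We assign half of it to agent $i$, of which Lemma 9 needs at most 3.73.
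- Suppose $j$ does not guess at step 4. When $i$ is wrong at step 5, inequality 7 has slack at least 105, and $105y_{i,5}\ge105\cdot0.15\beta_i$.

The excluded type reduces the saving by at most $2y_{j,5}$, which the term $-3.73y_{j,5}$ of Lemma 9 absorbs.

Add the bounds for the two states, and group the terms by agent and by guess. Then $2J$ is at most $-7.84$ plus four groups of the form

$$(5.5x_4^2-109y_4+80y_4^2)+(7.365x_5^2-3.73x_5-\min(2,14\beta))+(3.77x_6^2-2x_6-2y_6).$$

For the guess $r$, the $x_t$ refer to state $r$, while $y_t$ and $\beta$ refer to state $l$. We show that each of the three terms is at most 1.71, and is positive only if its $x_t$ exceeds $1/2$. Each group is then at most 1.71, so $2J\le-1$. The claim about positivity is immediate for the second and third terms.

*Step 4.* If the tree does not guess $r$ after $rrr$, then $x_4<0.386$ and $y_4\ge3x_4/17$. The term is at most $5.5x_4^2-29y_4\le0$. Otherwise write $x_4=0.614125+z$, so that $y_4\ge0.003375+3z/17$. The term is at most $(2.0744+11z)-(0.3669+18z)<1.71$.

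*Step 5.* If $14\beta\ge2$, the term is at most 1.635. Otherwise, order the pairs $(h,o)$ by the ratio of their contributions to $x_5$ and to $\beta$. The two with $h=rrr$ come first, and reach $(x_5,\beta)=(0.614125,0.00675)$. The next three have $o=r$ and two $r$'s in $h$, and reach $(0.89048125,0.064125)$. Every other ratio is at most 0.85.

This gives a piecewise linear lower bound on $\beta$. For $x_5\le0.614125$ the term is below 0.5. By convexity it remains to check $x_5=0.89048125$ and $x_5=1$, where it is below 1.63 and 0.94.

*Step 6.* If $x_6\le0.988$, the term is below 1.71. Strings of length five with exactly two $r$'s have probability above 0.024 in state $r$. Thus $x_6>0.988$ implies $y_6\ge0.012\cdot17/3$, and the term is at most $1.77-0.136$. □

In the last two lemmas, tree $j$ is half and guesses $l$. In state $r$ it guesses at step 3 with probability 0.0225. If agent $i$'s child $rrr$ is blind, the second term of equation 1 therefore lowers $J^r$ by at least

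$$0.0225\min(42\cdot0.7225/2,\ 16.3\cdot0.9775)>0.341.\tag{8}$$

The two entries correspond to $\sigma_j$ not being reckless and being reckless.

**Lemma 11.** *Two half trees with the same guess have $J\le-0.5$.*

**Proof:** In state $l$ we use equation 5. In state $r$, Lemma 9 gives

$$J^r\le-15.569+(w-3.92)\,0.9775^2+\sum_iF(x_i)\le-8.621+\sum_iF(x_i),$$

where $F=F_{0.9775}$. We show for each agent and each $\sigma$ that $\Phi_i(\sigma)+F(x_i)$, less two further savings, is at most $0.042+1.41$. Then $2J\le4.705-8.621+2.904<-1$.

The first saving is expression 8. For the second, let $B_i$ be the probability in state $l$ that agent $i$'s first guess is $r$ at step 4. The last clause of Lemma 6 saves

$$87[B_1(0.2775-B_2)+B_2(0.2775-B_1)]\ge\sum_i87B_i(0.2775-B_i).\tag{9}$$

By convexity, $F\le5.26$. If $\sigma$ is reckless, then $e\le14.4$ and $D\ge16.3$ give $\Phi_i\le-6.4$, which suffices.

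Suppose $\sigma$ is not reckless. The bounds on the brackets used in Lemma 7 were at least 0 for $o=l$, and at least $-0.0333$ for $o=r$. A child whose bracket is smaller lowers the bound 0.042 on $\Phi_i$, by an amount that we call its *price*. Substituting in equation 5 gives the following prices. The last row also holds for reckless children.

| Child | $rrr$ | $rrl$ | $lrr$, $rlr$ | $lrl$, $rll$ |
|---|---|---|---|---|
| probability of each in state $r$ | 0.614125 | 0.108375 | 0.108375 | 0.019125 |
| price if blind with guess $r$ ($e=-6.7$, $D=42$) | 0.346 | 0.346 | 1.96 | 1.96 |
| price if it can guess $r$ at its step 2 ($e=-6.7$, $D\ge4$) | 0 | 0.067 | 0.215 | 0.385 |
| price if not calm ($e=6.1$, $D=4$) | 0 | 0 | 0.146 | 0 |

With expression 8, the price of a blind child $rrr$ that guesses $r$ becomes 0.687. We must show that $F$ minus the prices and expression 9's share is at most 1.41.

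*The child $rrr$ guesses $r$ at once.* Then $x_5,x_6<0.364$, so $F\le5.5x_4^2$.

- If no other child does so, we obtain $2.075-0.687<1.41$.
- If only $rrl$ also does, then $B_i=0.0225$, and we obtain $2.872-0.687-0.346-0.499<1.41$.
- If exactly one child that begins with a tie does, we obtain at most $3.80-0.687-1.96$.
- If two or more such children do, we obtain at most $5.26-0.687-3.92$.

*The child $rrr$ does not guess $r$ at once.* Then $x_4<0.364$. Each child that guesses $r$ at once adds less than 0.22 to $5.5x_4^2$, which its price covers. The other two terms of $F$ are positive only if $x_5>0.495$ or $x_6>0.518$, respectively. At most one of them is therefore positive.

Consider the term for step 6. A calm child contributes at most 0.7225 of its probability to $x_6$. If 0, 1 or 2 of the children $lrr,rlr$ contribute more, then $x_6$ is at most 0.9174, 0.9475 or 0.9775. The term minus the prices is at most $1.380$, $1.533-0.146$ or $1.692-0.292$.

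Consider the term for step 5, whose slope is at most 10.8. A child that is not blind contributes at most 0.85 of its probability to $x_5$. Making one of $rrl,lrr,rlr$ blind, or using one of $lrl,rll$, adds at most 0.0192 to $x_5$. This gains at most 0.21 and raises the price by at least 0.27, so we may exclude it. Then

$$x_5\le0.52200625+0.09211875\,m,$$

where $m$ counts how many of four conditions hold: $rrr$ is blind with guess $r$, and each of $rrl,lrr,rlr$ contributes to $x_5$. Their prices are 0.687, 0.067, 0.215 and 0.215. For $m\le2$ the term is below 1.1. For $m=3$ we obtain at most $1.784-0.497$, and for $m=4$ at most $2.594-1.184=1.41$. □

**Lemma 12.** *A half tree and a waiting tree have $J\le-0.5$.*

**Proof:** Let tree $i$ be waiting. Lemma 8 gives $J^l\le-1.089$. In state $r$, fixing agent $j$'s type gives $J^r\le-2.479+Z$, where

$$Z=0.9775\max(11x_{i,4}-3.92,\ 7.27x_{i,5}-3.92,\ -0.38)\le6.93.$$

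It suffices to show that $Z$, less further savings, is at most 2.568.

Fix $\sigma_j$ in equation 6 for state $l$. If it is reckless, the sum is at most $0.2775\cdot18.67-0.7225\cdot16.3$, which saves more than 8. Otherwise the children save the following amounts.

- A child that can guess $r$ at its second step has $f\le7.76$, and saves at least $1.445P(h)$.
- A blind child with guess $r$ saves at least $15.17P(h)$.
- A child that guesses $r$ at once has $f\le-51.33$, and saves a further $16.39P(ho)$.

Expression 8 applies as well.

Consider the first entry of the maximum. Each child other than $rrr,rrl$ that guesses $r$ at once adds at most 1.17 to $Z$, and saves at least 1.93. Without such children, $rrr$ alone gives at most $2.772-0.682$. Together, $rrr$ and $rrl$ give at most $3.937-1.051-0.341=2.545$. Otherwise the entry is negative.

Consider the second entry. If $x_{i,5}\le0.9$, then $Z\le2.564$. Otherwise both $lrr$ and $rlr$ contribute to $x_{i,5}$, which saves 0.368. If $rrr$ is blind with guess $r$, we obtain at most $3.275-0.368-0.682$. If it is not, then $x_{i,5}\le0.908$ and we obtain at most $2.621-0.368$. □

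This covers every pair, and completes the proof of Theorem 1.

## PROOF OF THEOREM 2

The bonuses are nonnegative, so Theorem 1 gives $V(T)+2T-cT\le0$. For $T=3k$ the periodic policy attains this bound. The concatenations for the other horizons fall short of $gT$ by $4g-4.8027\ldots<2.12$ and $5g-7.0264\ldots<1.63$.

An optimal pair at depth $3k$ has $J=0$. We show by induction on $k$ that such a pair is periodic. By Theorem 1, both trees are standard and $J^l=J^r=0$. The strict inequalities in the proof of Lemma 7 force every subtree after step 3 to be standard.

All continuation terms in equation 1 are then nonpositive, and hence zero. Each of these subtrees is executed with positive probability after a guess, so it belongs to a pair of depth $3k-3$ with $J=0$. It is therefore periodic. □

## PROOF OF THEOREM 3

The claim about average reward follows from $V(T)\le gT$.

Fix an infinite horizon joint policy and $\gamma\in[0.9,1)$. Truncating the policy at depth $n$ does not change where rounds end in the first $n$ steps. Let $R_t$ be the shifted reward at step $t$. Let $A_t$ be the length of the unfinished round after that step, with $\varphi(0)=0$. Put

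$$z_t=(1-\gamma)\varphi(A_t)+0.4\cdot\mathbf 1[\text{a round of length at most 2 ends at }t].$$

By Theorem 1, the expected score at each horizon $n$ is nonpositive. Multiplying by $(1-\gamma)\gamma^{n-1}$ and summing over $n$ gives

$$E\sum_{t\ge1}\gamma^{t-1}(R_t-c+z_t)\le0.\tag{10}$$

Let $\theta=(1+2\gamma)/(1+\gamma+\gamma^2)$. Then $1\le\theta\le1.0333$ and $\gamma\theta\le1$. We claim that over every round, the discounted sum of $z_t/((1-\gamma)c)-\theta$ is nonnegative.

- For length 3, the values of $z_t/((1-\gamma)c)$ are $1,2,0$, and the sum is zero.
- For length $m\ge4$, possibly infinite, they are $1,2,1,\ldots,1,0$. The sum is $\gamma^2(1-\gamma^{m-3})(1-\gamma\theta)/(1-\gamma)\ge0$.
- For lengths 1 and 2, note that $0.4/((1-\gamma)c)>1.072$. The sums exceed $1.072-\theta$ and $1-\theta+\gamma(1.072-\theta)$, which are both positive.

Thus $\sum_t\gamma^{t-1}z_t\ge c\theta$ on every play. By inequality 10,

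$$E\sum_{t\ge1}\gamma^{t-1}R_t\le\frac{c}{1-\gamma}-c\theta=\frac{w\gamma^2}{1-\gamma^3}.$$

The periodic policy attains this value. Subtracting the shift $2/(1-\gamma)$ completes the proof. □
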